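# Matrix Reordering from a List of Candidates: Optimal Separation and Suboptimality of Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact reordering of a noisy $n\times n$ monotone Toeplitz matrix when the true ordering is one of $M$ given candidates and the decay profile is unknown. For every $2\le M\le n!$, we show that the minimax Frobenius separation is of order $\sigma\{n^{1/6}(\log M)^{1/3}+(\log M)^{1/2}\}$. Even two candidates must therefore be $\sigma n^{1/6}$ apart. The rate is attained by a tournament of template tests that runs in time polynomial in $n$ and $M$ and does not use the noise level. The constrained least squares estimator, which is optimal for the longest lists, is shown to lose a factor $n^{1/3}$ on the shortest ones.

## I. Introduction

Let a symmetric $n\times n$ matrix be generated by
$$Y=\Pi\Theta\Pi^\top+Z. \tag{1}$$
Here $\Pi$ is an unknown permutation matrix, $Z$ is noise of level $\sigma$, and $\Theta_{ij}=\theta_{|i-j|}$ for an unknown *profile* $\theta_1\ge\dots\ge\theta_{n-1}$.

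Cai and Ma [1] study the recovery of $\Pi$ when it is restricted to an arbitrary set of candidates. They find that a separation of order $\sigma\sqrt{n\log n}$ between the candidates is sufficient, and necessary in the worst case. Their hard instance has $\exp(cn\log n)$ candidates and a known profile. We ask about the opposite situation: *how far apart must the candidates be if there are only $M$ of them, perhaps just two, but the profile is unknown?*

A known profile would give the answer $\sigma\sqrt{\log M}$. Counting the unknown parameters suggests $\sigma\sqrt{n+\log M}$. The true answer lies strictly between the two whenever $\log M\ll n$.

### A. Lists of Candidate Orderings and Applications

Short lists occur in both applications that motivate (1).

*Example 1 (Competing pseudotime orderings).* Dozens of programs order single cells along a trajectory, and they often disagree [2]. One may wish to choose among their outputs using similarities computed from held-out genes. The rate at which similarity decays along the trajectory is unknown.

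*Example 2 (Competing assemblies).* Two assemblies of a chromosome may agree on a large scale and differ by many local exchanges of contigs. An independent contact map can arbitrate between them, but the decay of contacts with distance must be learned from the same map.

### B. Exact Reordering from a List

We use the framework of [1]. The ridged class $\mathcal T_n$ consists of the symmetric Toeplitz matrices with
$$\theta_1\ge\dots\ge\theta_{n-1}\ge0,\qquad \theta_1-\theta_{\lceil n/2\rceil}\ge\theta_{\lceil n/2\rceil}-\theta_{n-1}.$$
For $\mathcal T'\subseteq\mathcal T_n$ and a list $\mathcal S'$ of permutations, the separation $\rho^*(\mathcal T',\mathcal S')$ is the infimum of the nonzero values of
$$\|\Pi_1\Theta\Pi_1^\top-\Pi_2\Theta\Pi_2^\top\|_F,\qquad \Theta\in\mathcal T',\ \ \Pi_1,\Pi_2\in\mathcal S'.$$
An estimator $\widehat\Pi$ *fails* if $\widehat\Pi\Theta\widehat\Pi^\top\ne\Pi\Theta\Pi^\top$.

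Call $\rho$ sufficient for $M$ if, whenever $|\mathcal S'|\le M$ and $\rho^*(\mathcal T',\mathcal S')\ge\rho$, some estimator fails with probability at most $1/4$ uniformly over $\mathcal T'\times\mathcal S'$ under Gaussian noise. Let $\rho_n(M)$ be the infimum of the sufficient values.

### C. Main Results and Contributions

For large $n$ and all $2\le M\le n!$, we prove
$$\rho_n(M)\asymp\sigma\left\{n^{1/6}(\log M)^{1/3}+(\log M)^{1/2}\right\}. \tag{2}$$

1. (Rate-optimal estimator) One estimator attains (2) for every list and every monotone profile, under independent and possibly heteroscedastic sub-Gaussian noise. It needs neither $\mathcal T'$ nor $\sigma$, and it solves $O(M^2)$ convex quadratic programs.
2. (Information threshold) No estimator improves on (2), even if it knows $\mathcal T'$ and $\sigma$.
3. (Suboptimality of least squares) With two candidates, the constrained least squares estimator (LSE) of [1] can fail at separation $c\sigma\sqrt n$. If its profile ranges over all of $\mathcal T_n$, it can still fail at separation $c\sigma n^{1/4}/\log n$.

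The orders of the required separation, in units of $\sigma$, are as follows.

| | $M=2$ | $\log M\le n$ | $\log M\ge n$ |
|---|---|---|---|
| Known profile | $1$ | $\sqrt{\log M}$ | $\sqrt{\log M}$ |
| Unknown profile, optimal | $n^{1/6}$ | $n^{1/6}(\log M)^{1/3}$ | $\sqrt{\log M}$ |
| Constrained LSE | $\sqrt n$ | $\sqrt n$ | $\sqrt{\log M}$ |

The threshold of [1] is the endpoint $M=n!$.

### D. Related Works

The closest work is [1], whose analysis of least squares builds on [3]. We take from it the model, the rearrangement argument in (3) below, and the idea of packing Hamiltonian paths, which yields the second term of (2).

Subsequent work on seriation treats Frobenius rates and computational barriers [4], [5], bi-Lipschitz matrices [6], and adaptive sampling [7]. Sharp thresholds for known band profiles appear in [8], [9]. To our knowledge, the dependence on the length of the list has not been studied.

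In feature matching, a nuisance parameter of dimension $p$ contributes $p^{1/4}$ to the separation [10]. For $M=2$, our problem is a test between two non-nested convex cones. Nested cones are treated in [11], where likelihood ratio tests are also found to be suboptimal in some cases.

Several of our tools are classical: estimation by pairwise tests [12], linear tests obtained from a convex program [13], and second-moment bounds for Gaussian mixtures [14]. Common-neighbor counts, which we use in Lemma 1, appear in seriation in [15].

### E. Organization

Section II presents the estimator and the matching lower bound. Section III treats least squares, and Section IV discusses scope. Section V proves the main results, and Section VI proves the lemmas.

### F. Notation

The diagonal of $Y$ plays no role. We regard $Y$ and $Z$ as vectors indexed by the set $E$ of unordered pairs of distinct items, with Euclidean norm $\|\cdot\|$. The $Z_e$ are independent and satisfy $\mathbb E e^{tZ_e}\le e^{\sigma^2t^2/2}$ for all real $t$. Gaussian noise means $Z_e\sim N(0,\sigma^2)$.

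An ordering that puts item $i$ in position $\pi(i)$ is represented by its *lag map* $a(\{i,j\})=|\pi(i)-\pi(j)|$. Exactly $n-l$ pairs have lag $l$. Write $\theta^a=(\theta_{a(e)})_{e\in E}$, so that (1) reads $Y=\theta^a+Z$. The Frobenius distance between two reorderings of $\Theta$ is $\sqrt2\,\|\theta^a-\theta^b\|$.

Let $\mathcal D\subset\mathbb R^{n-1}$ be the cone of nonincreasing profiles. The *cut* $k\in\{1,\dots,n-2\}$ lies between lags $k$ and $k+1$, and the *drop* of $\theta$ there is $\delta_k=\theta_k-\theta_{k+1}$. We write $\delta(A)=\sum_{k\in A}\delta_k$. Intervals of cuts or lags are intervals of integers. Positive absolute constants $c,C$ may change between occurrences.

## II. Fundamental Statistical Limit for Reordering from a List

### A. The Template Tournament Estimator

Fix an ordered pair $(a,b)$ of candidates. For $\theta,\phi\in\mathcal D$, the rearrangement inequality gives
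$$\langle\theta^a,\phi^a-\phi^b\rangle\ge0,\qquad \|\theta^a-\theta^b\|\le2\|\theta^a-\phi^b\|. \tag{3}$$
Indeed, the first inequality implies $\|\theta^b-\phi^b\|=\|\theta^a-\phi^a\|\le\|\theta^a-\phi^b\|$, and the second then follows from the triangle inequality.

Thus every monotone template $\phi$ gives a contrast $\langle Y,\phi^a-\phi^b\rangle$ whose mean never has the wrong sign. The task is to find a template with enough power.

Let $J_e$ be the interval of cuts lying between $a(e)$ and $b(e)$. Define the *crossing number* $\nu_k=|\{e:k\in J_e\}|$ and the seminorm $d$ by
$$d^2(\delta)=\sum_e\delta(J_e)^2.$$
If $\theta$ has drops $\delta$, then $d(\delta)=\|\theta^a-\theta^b\|$. For $\delta,\delta'\ge0$,
$$d^2(\delta+\delta')\ge d^2(\delta)+d^2(\delta'),\qquad d^2(\delta)\ge\sum_k\nu_k\delta_k^2. \tag{4}$$
Crossing numbers cannot rise abruptly. This is the key geometric fact about permutations that we need.

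**Lemma 1 (Rigidity of crossing numbers).** *For any two orderings and any cuts $k\le l\le2k$, we have $\nu_l\le9\nu_k$.*

Given $\alpha\in(0,1)$, put
$$L=\log(M/\alpha),\qquad w=\lceil(n/L)^{1/3}\rceil.$$
The following construction depends on $(a,b)$ and $w$, but not on the data.

**Zones.** Partition the cuts from left to right. The zone starting at $p$ is the longest interval $I=[p,q]$ of cuts such that $q\le2p$, $q-p\le(n-p)/8$, and $\nu_k\ge\nu_p/2$ on $I$. Set
$$\nu_I=\nu_p,\qquad N_I=n-p,\qquad h_I=1+\Big\lfloor\frac{\nu_I}{32N_I}\Big\rfloor,\qquad g_I=1200h_I.$$
By Lemma 1,
$$\nu_I/2\le\nu_k\le9\nu_I\qquad(k\in I). \tag{5}$$

**Blocks.** In each zone with $q-p\ge3g_I$, choose knots $p=k_0<\dots<k_r=q$ with $k_1=p+g_I$ and $k_{r-1}=q-g_I$. The blocks are the intervals of lags $B_j=(k_{j-1},k_j]$. Call $k_1,\dots,k_{r-1}$ and $B_2,\dots,B_{r-1}$ *inner*. If $q-p-2g_I<wg_I$, use one inner block. Otherwise, give all inner blocks lengths in $[wg_I,2wg_I)$. Write $\nu_B=\nu_I$ for each block of $I$. Shorter zones have no blocks.

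**Core and margin.** The cuts in the intervals $[k_1,k_{r-1}]$ are *core*, and all other cuts are *marginal*. Split the marginal cuts of each zone into at most $3600$ intervals of at most $h_I$ cuts, called *cells*. Let $\mathcal K$ consist of the first cut of each cell.

**Pilot entries.** The *type* of a pair $e$ is $(a(e),b(e))$. For each block $B$ and each type in $B\times B$, put half of the pairs of that type, rounded down, into a set $P_B$. Let $E_1=E\setminus\bigcup_BP_B$. Denote by $\bar Y_B$, $\bar Z_B$ and $\bar\phi_B$ the averages of $Y$, $Z$ and $\phi^a$ over $P_B$.

**Lemma 2 (Properties of the partition).**

1. *The number $R$ of zones is at most $C\log^2n$.*
2. *If $A\subseteq I$ is an interval of at most $th_I$ cuts, $t\in\mathbb N$, and $\delta\ge0$, then $\nu_I\delta(A)^2\le4t\,d^2(\delta1_A)$.*
3. *Every block $B$ of $I$ satisfies $|P_B|\ge N_I|B|/4$.*
4. *For all profiles $\phi,\psi$, we have $\|(\phi^a-\psi^b)1_{E_1}\|^2\ge\frac12\|\phi^a-\psi^b\|^2$.*

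**Algorithm 1 (Template tournament).**

*Input:* $Y$, the list $\mathcal S'$, and $\alpha$. For each ordered pair $(a,b)$ of distinct candidates:

1. **Learned template.** Find $(\phi,\psi)\in\mathcal D^2$ minimizing
$$\|(\phi^a-\psi^b)1_{E_1}\|^2+\frac1w\sum_B\nu_B(\bar Y_B-\bar\phi_B)^2. \tag{6}$$
Put $u=(\phi^a-\psi^b)1_{E_1}$ and $T_1=\langle Y,u\rangle/\|u\|$, with $0/0=0$.
2. **Marginal templates.** Let $\mathcal V$ be the cone of vectors $\gamma^a-\gamma^b$, where $\gamma\in\mathcal D$ has drops only in $\mathcal K$. Put $T_2=\max\{\langle Y,v\rangle:v\in\mathcal V,\ \|v\|\le1\}$.
3. **Evidence for $a$ against $b$.** Set $T(a,b)=\max\{T_1,T_2/\sqrt w\}$.

*Output:* a candidate $b$ minimizing $\max_aT(a,b)$.

Steps 1 and 2 are Euclidean projections onto polyhedral cones with $O(n)$ generators. Their solutions exist and can be computed in polynomial time.

**Theorem 1 (Guarantee for the template tournament).** *Let $n\ge3$ and $|\mathcal S'|=M\ge2$. For every $\theta\in\mathcal D$ and $\Pi\in\mathcal S'$, with probability at least $1-\alpha$ the output of Algorithm 1 satisfies*
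$$\|\widehat\Pi\Theta\widehat\Pi^\top-\Pi\Theta\Pi^\top\|_F\le C\sigma\big(n^{1/6}L^{1/3}+L^{1/2}\big).$$
*In particular, if $\rho^*(\mathcal T',\mathcal S')$ exceeds the right-hand side, the estimator fails with probability at most $\alpha$ uniformly over $\mathcal T'\times\mathcal S'$.*

The proof rests on a deterministic comparison. A monotone profile with nearly the correct block averages retains a fraction of order $1/w$ of the squared separation carried by the core.

**Proposition 1 (Comparison inequality).** *Let $\theta,\phi\in\mathcal D$ have drops $\delta,\delta'$, and let $\delta^{\rm core}$ be the restriction of $\delta$ to the core. Then*
$$d^2(\delta^{\rm core})\le Cw\,d^2(\delta')+C\sum_B\nu_B(\bar\theta_B-\bar\phi_B)^2.$$

### B. Fundamental Information Threshold and Hidden Steps

**Theorem 2 (Information threshold).** *Suppose the noise is Gaussian, $n$ is sufficiently large, and $2\le M\le n!$. There are $\mathcal T'\subset\mathcal T_n$ and $\mathcal S'$ with $|\mathcal S'|\le M$ and*
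$$\rho^*(\mathcal T',\mathcal S')\ge c\sigma\left\{n^{1/6}(\log M)^{1/3}+(\log M)^{1/2}\right\}$$
*such that every estimator fails with probability at least $0.4$ at some point of $\mathcal T'\times\mathcal S'$.*

Theorems 1 and 2 together prove (2).

The construction also gives intuition for the exponents. The candidates differ by many adjacent exchanges, and the profile has one small step hidden in each window of $w$ lags. The steps cannot be located while $(\rho^*/\sigma)^2\lesssim n/w^2$. A template must then spread each step over its window, which divides the squared signal-to-noise ratio by $w$. Selection becomes impossible when the remaining ratio, of order $n/w^3$, falls below $\log M$.

## III. Suboptimality of Least Squares

For a closed class $\mathcal U\subseteq\mathcal T_n$, let $\mathrm{LSE}(\mathcal U)$ be the permutation in a minimizer of $\|Y-\Pi\Theta\Pi^\top\|_F$ over $\mathcal U\times\mathcal S'$. Ties are broken in a fixed order. The estimator of [1] is $\mathrm{LSE}(\mathcal T')$.

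**Theorem 3.** *Suppose the noise is Gaussian and $n$ is sufficiently large. There is a list $\mathcal S'$ of two permutations for which the following hold.*

*(a) For some finite $\mathcal T'\subset\mathcal T_n$ with $\rho^*(\mathcal T',\mathcal S')\ge c\sigma\sqrt n$, the estimator $\mathrm{LSE}(\mathcal T')$ fails with probability at least $0.4$ at some point of $\mathcal T'\times\mathcal S'$.*

*(b) For some $\mathcal T'\subset\mathcal T_n$ with $\rho^*(\mathcal T',\mathcal S')\ge c\sigma n^{1/4}/\log n$, the estimator $\mathrm{LSE}(\mathcal T_n)$ fails with probability at least $0.4$ at some point of $\mathcal T'\times\mathcal S'$.*

Part (a) is sharp by a standard argument. The difference between the fitted and true means lies in one of $M$ subspaces of dimension at most $2n$. Its norm is at most twice that of the projection of $Z$ on this subspace. By (3) and the bound (9) below, separation $C\sigma\sqrt{n+\log M}$ suffices. With Theorems 2 and 3(a), this gives the last row of the table.

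Part (b) shows that the loss is not caused only by a nonconvex constraint. Isotonic regression concentrates its drops on few cuts, and these mostly miss the true steps.

## IV. Discussion

Ignorance of the profile multiplies the required separation by $\max\{1,(n/\log M)^{1/6}\}$. This is a worst-case statement over lists of a given length, and particular lists can be easier.

The running time of Algorithm 1 is polynomial in the length of the list. It therefore does not settle the computational question raised in [1] for exponentially long lists. Its numerical constants were chosen for convenience of proof rather than for practical use.

We have assumed that the list contains the truth. The optimal accuracy when it contains only an approximation remains open. We also have not proved an upper bound matching Theorem 3(b).

## V. Proof of Main Results

### A. Proof of Proposition 1

Put $\varepsilon_B=|\bar\theta_B-\bar\phi_B|$. For $B=B_j$, define the open intervals of cuts
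$$B^\circ=(k_{j-1},k_j),\qquad \widetilde B=(k_{\max(j-2,0)},\,k_{\min(j+1,r)}).$$
Each $\widetilde B$ has at most $7200wh_I$ cuts. These sets split into three families of disjoint sets according to $j$ modulo 3. Hence Lemma 2(2) and (4) give
$$\Gamma:=\sum_B\nu_B\{\delta'(\widetilde B)^2+\varepsilon_B^2\}\le Cw\,d^2(\delta')+\sum_B\nu_B\varepsilon_B^2.$$
It suffices to show that $d^2(\delta^{\rm core})\le Cd^2(\delta')+C\Gamma$.

Let a block $B$ end at lag $s$ and a block $B'$ start at lag $t+1$, where $s\le t$. They may belong to different zones. Monotonicity gives $\delta([s,t])=\theta_s-\theta_{t+1}\le\bar\theta_B-\bar\theta_{B'}$. Replacing the averages of $\theta$ by those of $\phi$ and using monotonicity again,
$$\delta([s,t])\le\delta'(B^\circ)+\delta'([s,t])+\delta'(B'^\circ)+\varepsilon_B+\varepsilon_{B'}. \tag{7}$$
Applied to the two neighbors of an inner block, this yields $\delta(B_j^\circ)\le\delta'(\widetilde B_j)+\varepsilon_{B_{j-1}}+\varepsilon_{B_{j+1}}$. Therefore
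$$\sum_{B\ \rm inner}\nu_B\,\delta(B^\circ)^2\le C\Gamma. \tag{8}$$

If $J_e$ contains an inner knot, let $s_e$ and $t_e$ be the first and last such knots and put $H_e=[s_e,t_e]$. Otherwise put $H_e=\emptyset$. The core cuts of $J_e\setminus H_e$ lie in at most two sets $B^\circ$ with $B$ inner. Thus
$$\delta^{\rm core}(J_e)^2\le3\delta(H_e)^2+3\sum_{B\ \rm inner}\delta(J_e\cap B^\circ)^2.$$
For the second term, (5) gives
$$\sum_e\delta(J_e\cap B^\circ)^2\le\delta(B^\circ)\sum_{k\in B^\circ}\nu_k\delta_k\le9\nu_B\,\delta(B^\circ)^2,$$
and (8) bounds the sum over $B$.

For the first term, apply (7) with $[s,t]=H_e$. A block $B$ occurs in each of the two roles at most $9\nu_B$ times, because $J_e$ must contain the adjoining knot. Since $H_e\subseteq J_e$, we obtain $\sum_e\delta(H_e)^2\le5d^2(\delta')+C\Gamma$. ∎

### B. Proof of Theorem 1

**Step I: noise bounds.** Since $L\ge\log2$, we have $wL\ge cn^{1/3}$. Lemma 2(1) then gives $R+|\mathcal K|\le CwL$.

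For a fixed subspace $V$, a $1/2$-net of its unit sphere shows that the projection $Z_V$ satisfies
$$P\big(\|Z_V\|>C\sigma\sqrt{\dim V+t}\big)\le e^{-t}. \tag{9}$$
We apply this with $V=\operatorname{span}\mathcal V$, whose dimension is at most $|\mathcal K|$.

The vector $u$ is supported on $E_1$ and depends only on entries outside $E_1$. Conditioning on those entries gives
$$P\big(|\langle Z,u\rangle|>\sigma\sqrt{2t}\,\|u\|\big)\le2e^{-t}.$$

Put $\xi_B=\sqrt{\nu_B/w}\,\bar Z_B$. These variables are independent and sub-Gaussian with variance proxies $\sigma^2\lambda_B$. By Lemma 2(3) and $\nu_I<32N_Ih_I$,
$$\lambda_B=\frac{\nu_B}{w|P_B|}\le\frac{g_I}{w|B|}\le\frac1w.$$
At most $3R$ blocks are shorter than $wg_I$. There are at most $n/w$ others, and each has $\lambda_B\le w^{-2}$. Hence $\sum_B\lambda_B\le3R/w+n/w^3\le CL$, and
$$\mathbb E\exp\{\|\xi\|^2/(4\sigma^2)\}\le\prod_B(1-\lambda_B/2)^{-1/2}\le e^{CL}.$$

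Take $t=L+3$ and a union bound over the fewer than $2M$ ordered pairs involving the true candidate. With probability at least $1-\alpha$, all these pairs satisfy
$$|\langle Z,u\rangle|\le\Lambda\|u\|,\qquad\|\xi\|\le\Lambda,\qquad\|Z_V\|\le\sqrt w\,\Lambda,$$
where $\Lambda=C\sigma\sqrt L$. We work on this event.

**Step II: evidence against the truth.** Suppose $Y=\theta^b+Z$. At the minimizer of (6), the perturbation $\psi\mapsto\psi+t\theta$ is feasible for $t\ge0$. Differentiating at $t=0$ gives $\langle\theta^b,u\rangle\le0$. By (3), also $\langle\theta^b,v\rangle\le0$ for every $v\in\mathcal V$. Therefore
$$T(a,b)\le\Lambda. \tag{10}$$

**Step III: evidence from the core.** Now suppose $Y=\theta^a+Z$, and write $T=T(a,b)\ge0$. At the minimizer of (6), put
$$\hat\xi_B=\sqrt{\nu_B/w}\,(\bar Y_B-\bar\phi_B),\qquad F^2=\|u\|^2+\|\hat\xi\|^2.$$
The derivative of (6) toward the feasible point $(\theta,0)$ is nonnegative, so
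$$\langle u,\theta^a-u\rangle+\langle\hat\xi,\xi-\hat\xi\rangle\ge0.$$
It follows that $\langle u,\theta^a\rangle\ge F(F-\Lambda)$. If $F>\Lambda$, then $0<\|u\|\le F$ and $T_1\ge F-2\Lambda$. In either case $F\le T+2\Lambda$.

By (3) and Lemma 2(4), $\|\phi^a-\phi^b\|^2\le8\|u\|^2$. Moreover, $\sum_B\nu_B(\bar\theta_B-\bar\phi_B)^2=w\|\hat\xi-\xi\|^2$. Proposition 1 now gives
$$d(\delta^{\rm core})\le C\sqrt w\,(F+\Lambda)\le C\sqrt w\,(T+\Lambda). \tag{11}$$

**Step IV: evidence from the margin.** Let $\vartheta$ be the profile with drops $\delta^{\rm mar}=\delta-\delta^{\rm core}$. Let $\gamma$ have drop $\delta(G)$ at the first cut of each cell $G$ and no other drops. Give both profiles last coordinate zero, and put $v=\gamma^a-\gamma^b\in\mathcal V$.

Write $I$ for the zone containing $G$. By (4) and (5), $\|v\|^2\ge\frac12\sum_G\nu_I\delta(G)^2$. The two profiles differ only at lags in the intervals $(\min G,\max G]$, and there by at most $\delta(G)$. Hence
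$$\|(\vartheta-\gamma)^b\|^2=\|(\vartheta-\gamma)^a\|^2\le\sum_GN_I(h_I-1)\delta(G)^2\le\|v\|^2/16.$$
In particular, $d(\delta^{\rm mar})\le\frac32\|v\|$.

Since $\theta-\vartheta\in\mathcal D$ and $\langle\gamma^a,v\rangle=\|v\|^2/2$, inequality (3) gives
$$\langle\theta^a,v\rangle\ge\langle\vartheta^a,v\rangle\ge\|v\|^2/4.$$
Thus $T_2\ge\|v\|/4-\sqrt w\,\Lambda$, and
$$d(\delta^{\rm mar})\le6\sqrt w\,(T+\Lambda). \tag{12}$$

**Conclusion.** Let $a$ be the truth, and suppose another candidate $b$ is returned. The selection rule and (10) imply
$$T(a,b)\le\max_{a'}T(a',b)\le\max_{a'}T(a',a)\le\Lambda.$$
By (11) and (12), $\|\theta^a-\theta^b\|\le C\sigma\sqrt{wL}$. Finally, $wL\le n^{1/3}L^{2/3}+L$. ∎

### C. Proof of Theorem 2

From now on we take $\sigma=1$. We use the following consequence of standard bounds [16, Ch. 2]. If each of $K\ge2$ distributions has Kullback–Leibler divergence at most $0.05\log K$ from a fixed one of them, then every test among them has maximal error at least $0.4$. This follows from Fano's inequality for $K\ge4$, and from Pinsker's inequality applied to two distributions for $K\le3$.

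**Part I: hidden steps.** Let $m=\lfloor n/4\rfloor$. For $x\in\{0,1\}^m$, let $\pi_x$ exchange $2i-1$ and $2i$ whenever $x_i=1$. Its lag map $a_x$ satisfies $|a_x(e)-a_0(e)|\le2$ for all $e$.

We claim that the crossing numbers of $(a_x,a_y)$ satisfy
$$\nu_k\ge\|x-y\|_1\qquad(k\le n/2). \tag{13}$$
Relabeling the items by $\pi_x$ reduces the claim to $x=0$. Suppose $y_i=1$. Under $a_0$, item $2i+k$ has lag $k$ from item $2i$ and lag $k+1$ from item $2i-1$. Under $a_y$, it is closer to item $2i-1$ than to item $2i$. So one of these two pairs crosses cut $k$. Different $i$ give different pairs, which proves (13).

For an integer $4\le w\le n/4$ and $0<\epsilon\le1$, set
$$s=\lfloor n/(2w)\rfloor,\qquad\beta^2=\epsilon/(nw).$$
Draw $\tau_1,\dots,\tau_s$ independently, with $\tau_j$ uniform on $[(j-1)w+2,\,jw-2]$, and put
$$\theta_l=n+\beta\sum_{j=1}^s1\{l\le\tau_j\}. \tag{14}$$
All drops occur before $n/2$, so these profiles form a class $\mathcal T'\subset\mathcal T_n$. By (4) and (13),
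$$\|\theta^{a_x}-\theta^{a_y}\|^2\ge s\beta^2m/8\ge c\epsilon n/w^2\qquad\text{if }\|x-y\|_1\ge m/8. \tag{15}$$
Let $Q_x$ be the law of $\theta^{a_x}+Z$ under this prior.

**Lemma 3.** $\mathrm{KL}(Q_x,Q_0)\le C\epsilon n/w^3$ *for every $x$.*

Let $K=\min\{M,\lfloor2^{m/8}\rfloor\}$. The Varshamov–Gilbert bound [16, Lemma 2.9] supplies $K$ binary vectors, including $0$, at mutual Hamming distance at least $m/8$. Take their permutations as $\mathcal S'$, and let $w=4\lceil(n/\log K)^{1/3}\rceil$. For a small absolute $\epsilon$, Lemma 3 bounds each divergence by $0.05\log K$, while (15) gives
$$\rho^*\ge cn^{1/6}(\log K)^{1/3}.$$

It remains to check that a successful estimate $\hat a$ identifies $x$, even if $\hat a$ is not on the list. If $\theta^{\hat a}=\theta^{a_x}$, then the crossing number of $(\hat a,a_x)$ vanishes at $\tau_1$. By Lemma 1 it vanishes at every later cut. Thus $\{e:\hat a(e)\le n/2\}=\{e:a_x(e)\le n/2\}$, and by (13) this set determines $x$. The testing bound therefore applies to exact reordering.

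**Part II: packed paths.** An ordering defines a Hamiltonian path, formed by its pairs of lag one. At most $4^n\lfloor n/2\rfloor!$ orderings share $\lceil n/2\rceil$ or more edges with a given path. To see this, choose $\lceil n/2\rceil$ shared edges, then order and orient the resulting $\lfloor n/2\rfloor$ segments. For large $n$, greedy selection therefore gives at least $(n!)^{1/3}$ paths, any two of which share fewer than $n/2$ edges.

Keep $K'=\min\{M,\lceil(n!)^{1/3}\rceil\}$ of them, so that $\log K'\ge\frac13\log M$. Use the single profile $(\beta,0,\dots,0)$ with $\beta^2=0.05(\log K')/n$. All divergences are at most $n\beta^2=0.05\log K'$, and $\rho^*\ge c\sqrt{\log M}$.

If $K=M$, use whichever construction gives the larger separation. If $K<M$, then $\log M\ge cn$, and Part II alone gives the required order. ∎

### D. Proof of Theorem 3

Let $\pi=\pi_{(1,\dots,1)}$, let $a=a_0$, and let $b$ be the lag map of $\pi$. The involution $e\mapsto\pi e$ exchanges $a$ and $b$. We have $|J_e|\le2$ and $\nu_k\le4n$. By (13), $\nu_k\ge m$ for $k\le n/2$.

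**Part (a).** Put $s=\lfloor n/16\rfloor$ and $\beta=1/(4\sqrt n)$. Let $\theta$ have drops $\beta$ at the cuts $8j-4$, $1\le j\le s$. For $\omega\in\{-1,1\}^s$, let $\phi_\omega$ have drops $\beta$ at the cuts $8j-4+2\omega_j$. All other drops and all last coordinates are zero. These profiles form $\mathcal T'\subset\mathcal T_n$, and (4) gives $(\rho^*)^2\ge s\beta^2m\ge cn$.

Suppose $Y=\theta^a+Z$. For $f\in\{a,b\}$, put
$$R_f=\min_\omega\|Y-\phi_\omega^f\|^2-\|Z\|^2.$$
No $J_e$ contains both a drop of $\theta$ and a drop of $\phi_\omega$. Hence
$$\langle\theta^a,\phi_\omega^a-\phi_\omega^b\rangle+\langle\theta^b,\phi_\omega^b-\phi_\omega^a\rangle=0.$$
Both terms are nonnegative by (3), so both vanish. Since also $\|\phi_\omega^a\|=\|\phi_\omega^b\|$, replacing $Z$ by $Z\circ\pi$ reverses the sign of $R_a-R_b$. By (3), $\phi_\omega^a\ne\phi_{\omega'}^b$ for all $\omega,\omega'$, so ties have probability zero. Thus $P(R_b<R_a)=1/2$.

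Moving the $j$th drop changes two lags, and all these sets of lags are disjoint. Consequently
$$R_a=\sum_{j=1}^s\min_\pm\big(\beta^2n_j^\pm-2\beta G_j^\pm\big),$$
where $n\le n_j^\pm\le2n$ and the $G_j^\pm\sim N(0,n_j^\pm)$ are independent. We have $\mathbb E\max_\pm G_j^\pm=\frac12\mathbb E|G_j^+-G_j^-|\ge\sqrt n/2$. Each summand therefore has mean at most $-1/8$ and bounded variance, so $P(R_a<0)\to1$.

On the event $R_b<R_a<0$, some profile fits better under $b$ than every member of $\mathcal T'$ does under $a$. The LSE then returns $b$. The probability of this event tends to $1/2$.

**Part (b).** Use the prior (14) with
$$\epsilon=1/\log n,\qquad w=\lceil n^{1/4}\sqrt{\log n}\rceil.$$
By (15), $\rho^*\ge cn^{1/4}/\log n$. Let $Q_a,Q_b$ be the two mixture laws. Below, "with high probability" means with probability tending to one under both.

Put $S=(Y+Y\circ\pi)/2$ and $A=(Y-Y\circ\pi)/2$. Given $\theta$, these are independent, and $(\theta,S)$ has the same law under both orderings. We show that the LSE is essentially a function of $S$ and a few entries of $A$, and that these data cannot distinguish $Q_a$ from $Q_b$.

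*Step I: what the LSE uses.* For $f\in\{a,b\}$ and $0\le k\le n-1$, let
$$t_k=\sum_{l=1}^k(n-l),\qquad X_k^f=\sum_{e:f(e)\le k}Y_e.$$
The least squares fit $\hat\theta$ over $\mathcal D$ under $f$ consists of the slopes of the least concave majorant of the points $(t_k,X_k^f)$. It is a sup-norm contraction of the vector of lag averages [17, Ch. 1]. Its residual sum of squares is $\|Y\|^2-\sum_l(n-l)\hat\theta_l^2$.

Under either ordering, the lag averages are within $\beta+\max_e|Z_e|$ of $\theta$. So with high probability both fits are within $C\sqrt{\log n}$ of $\theta$. We also have $\theta_{\lceil n/2\rceil}=\theta_{n-1}=n$ and $\theta_1-n=s\beta=n^{1/8-o(1)}$. Both fits then belong to $\mathcal T_n$, and $\mathrm{LSE}(\mathcal T_n)$ is determined by the two majorants.

Let $\zeta_k=1\{a\le k\}-1\{b\le k\}$, which is supported on $\{e:k\in J_e\}$. The average $\bar X=(X^a+X^b)/2$ is a function of $S$. The difference $X_k^a-X_k^b=\langle A,\zeta_k\rangle$ has, given $\theta$, mean $O(\sqrt n)$ and variance at most $4n$. Hence, with high probability,
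$$\max_k|X_k^a-X_k^b|\le\eta:=C_0\sqrt{n\log n}, \tag{16}$$
where $C_0$ is a large absolute constant.

Let $\mathcal N$ be the set of $k$ at which $\bar X_k$ lies within $\eta$ of the least concave majorant of the points $(t_l,\bar X_l)$. Let $\mathcal E=\{e:J_e\cap\mathcal N\ne\emptyset\}$. Both sets are functions of $S$, and $\mathcal E$ is invariant under $\pi$.

On (16), every point where $X^a$ or $X^b$ touches its own majorant lies in $\mathcal N$. Both majorants can then be computed from the points indexed by $\mathcal N$. Thus, with high probability, the LSE agrees with a fixed function of $(S,A1_{\mathcal E})$.

**Lemma 4.** *With high probability, $|\mathcal N\cap[1,n/2]|\le n(\log n)^{5/2}/w$.*

*Step II: $S$ does not locate the steps.* The conditional mean of $S$ is $\mu_0+\sum_j\mu_j(\tau_j)$, where $\mu_0$ is its value when every $\tau_j$ is smallest. The vector $\mu_j(k)$ is invariant under $\pi$, has entries in $[0,\beta]$, and is supported on
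$$W_j=\{e:(j-1)w<a_0(e)\le jw\}. \tag{17}$$
These supports are disjoint, so the $\tau_j$ are independent given $S$. Also $\|\mu_j(k)\|^2\le\epsilon$.

The log-likelihood of $\tau_j=k$ is $\langle Z,\mu_j(k)\rangle+O(\epsilon)$. Since $\epsilon=1/\log n$, these values are uniformly bounded with high probability. In that case $P(\tau_j=k\mid S)\le C/w$ for all $j,k$.

*Step III: the remaining entries do not help.* Given $(S,\tau)$, the vector $A1_{\mathcal E}$ is Gaussian with mean $\pm\frac\beta2\sum_j\zeta_{\tau_j}1_{\mathcal E}$, with sign determined by the ordering. Its covariance is the identity on the space of $\pi$-antisymmetric vectors supported on $\mathcal E$.

Let $\chi^2$ be the divergence of its law given $S$ from the centered Gaussian on that space. For two independent posterior draws $\tau,\tau'$,
$$1+\chi^2=\prod_j\mathbb E\Big[\exp\Big\{\frac{\beta^2}4\langle\zeta_{\tau_j}1_{\mathcal E},\zeta_{\tau_j'}\rangle\Big\}\,\Big|\,S\Big],$$
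because $\zeta_{\tau_j}$ is supported on $W_j$. Each exponent is at most $n\beta^2=\epsilon/w$. It vanishes unless $|\tau_j-\tau_j'|\le1$ and $\operatorname{dist}(\tau_j,\mathcal N)\le1$. By Step II and Lemma 4, with high probability,
$$\log(1+\chi^2)\le\frac{C\epsilon\,|\mathcal N\cap[1,n/2]|}{w^3}\le\frac C{\sqrt{\log n}}.$$
The laws of $(S,A1_{\mathcal E})$ under $Q_a$ and $Q_b$ are therefore at total variation distance $o(1)$. By Step I, the average failure probability of the LSE is at least $1/2-o(1)$. ∎

## VI. Proof of Technical Results

### A. Rigidity of Crossing Numbers: Proof of Lemma 1

Let $U_k=\{e:a(e)\le k<b(e)\}$. Both orderings have equally many pairs of lag at most $k$, so $|U_k|=\nu_k/2$. Let $D(x)$ count the pairs of $U_k$ containing item $x$. Then $\sum_xD(x)=\nu_k$.

Take $e=\{x,y\}\in U_l\setminus U_k$, so that $k<a(e)\le l<b(e)$. If two items have lag $j>k$, exactly $(2k+1-j)_+$ items are within lag $k$ of both. All such items lie between the two, so the ends of the ordering do not affect the count.

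For $x$ and $y$, this count is $2k+1-a(e)$ under $a$ and at most $2k-l$ under $b$. Each item $z$ counted under $a$ but not under $b$ has $\{x,z\}\in U_k$ or $\{y,z\}\in U_k$. Naming the endpoints so that $D(x)\ge D(y)$, we get
$$1\le l+1-a(e)\le D(x)+D(y)\le2D(x).$$
Given $x$, this leaves at most $2D(x)$ values of $a(e)$, and hence at most $4D(x)$ choices of $y$. Therefore $\nu_l/2\le\nu_k/2+4\nu_k$. ∎

### B. Properties of the Partition: Proof of Lemma 2

(1) From the start of one zone to the start of the next, either $p$ doubles, or $n-p$ shrinks by a factor $7/8$, or $\nu_p$ falls below half its value. The first two events occur $O(\log n)$ times in total. Crossing numbers are integers in $[0,n^2]$, so the third occurs at most $O(\log n)$ times in a row.

(2) Let $G\subseteq I$ be an interval of at most $h_I$ cuts. At least $\nu_I/2$ of the intervals $J_e$ contain $\min G$. If one of them does not contain all of $G$, then $a(e)$ or $b(e)$ lies in $(\min G,\max G]$. This happens for at most $2N_I(h_I-1)\le\nu_I/16$ pairs. Hence $d^2(\delta1_G)\ge\nu_I\delta(G)^2/4$. Split $A$ into at most $t$ such intervals, and apply Cauchy–Schwarz and (4).

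(3) At least $\frac78N_I|B|$ pairs have $a(e)\in B$. If $B=(s,t]$, the number of these with $b(e)\notin B$ is at most
$$(\nu_s+\nu_t)/2\le9\nu_I\le288N_Ih_I\le N_I|B|/4.$$
The remaining pairs have at most $|B|^2\le N_I|B|/8$ types. Accounting for the rounding in each type,
$$|P_B|\ge\tfrac12\big(\tfrac78-\tfrac14-\tfrac18\big)N_I|B|=N_I|B|/4.$$

(4) The vector $\phi^a-\psi^b$ is constant on each type, and $E_1$ contains at least half of the pairs of every type. ∎

### C. Divergence Between the Mixtures: Proof of Lemma 3

Let $W_j$ be as in (17). Since $|a_x-a_0|\le2$, the mean of $Y_e$ for $e\in W_j$ is a known constant plus $\beta1\{a_x(e)\le\tau_j\}$. Outside $\bigcup_jW_j$ the mean is known. Both mixtures are therefore products over $j$, and it suffices to bound the divergence on one $W_j$ by $C\epsilon/w^2$.

On $W_j$, define
$$V=\beta1\{a_0\le\tau_j\}-\mathbb E\big[\beta1\{a_0\le\tau_j\}\big],\qquad U=\beta\big(1\{a_x\le\tau_j\}-1\{a_0\le\tau_j\}\big).$$
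Let $(U',V')$ be an independent copy, built from $\tau_j'$. We have $\|V\|_\infty\le\beta$ and $\|V\|^2\le nw\beta^2=\epsilon$. The vector $U$ is supported on the four lags $\tau_j-1\le a_0(e)\le\tau_j+2$. Writing $H=\langle U,V'\rangle$ and $H'=\langle U',V\rangle$, we obtain
$$|H|,|H'|\le4\epsilon/w,\qquad|\langle U,U'\rangle|\le(4\epsilon/w)\,1\{|\tau_j-\tau_j'|\le3\}.$$

After a common translation, the two densities are $p(y)=\mathbb E\varphi(y-V-U)$ and $q(y)=\mathbb E\varphi(y-V)$, where $\varphi$ is the standard Gaussian density. Since $\mathbb EV=0$, Jensen's inequality gives $q\ge e^{-1/2}\varphi$. Hence
$$
\begin{aligned}
\mathrm{KL}(p,q)&\le e^{1/2}\int\frac{(p-q)^2}{\varphi}\\
&=e^{1/2}\,\mathbb E\Big[e^{\langle V,V'\rangle}\big\{(e^H-1)(e^{H'}-1)+e^{H+H'}(e^{\langle U,U'\rangle}-1)\big\}\Big]\\
&\le\frac{C\epsilon^2}{w^2}+\frac{C\epsilon}{w}\cdot\frac7{w-3}\le\frac{C\epsilon}{w^2}.
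\end{aligned}
$$
Summing over the $s\le n/w$ windows completes the proof. ∎

### D. Size of the Near-Contact Set: Proof of Lemma 4

The set $\mathcal N$ has the same law under both orderings, so take $Y=\theta^a+Z$ and condition on $\theta$. Write
$$X_l^a=\sum_{i=1}^l(n-i)\theta_i+\mathsf B(t_l),$$
where $\mathsf B$ is a standard Brownian motion. Let $\mathcal G$ be the event that (16) holds, that $\mathsf B$ oscillates by at most $\eta$ on each $[t_l,t_{l+1}]$, and that $|\mathsf B(t_{l+w})-\mathsf B(t_l)|\le\eta\sqrt w$ for every $l$. For large $C_0$, Gaussian tail bounds give $P(\mathcal G)\to1$ uniformly in $\theta$.

Suppose $\mathcal G$ holds, $k\in\mathcal N$, and $w<k\le n/2$. A supporting line of the majorant of $\bar X$ at $t_k$ gives a number $\lambda$ such that
$$X_l^a-X_k^a\le2\eta+(\theta_k+\lambda)(t_l-t_k)\qquad\text{for all }l.$$
For $|i-k|\le w$ we have $|\theta_i-\theta_k|\le2\beta$. Thus, for $|l-k|\le w$,
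$$\mathsf B(t_l)-\mathsf B(t_k)\le2\eta+\lambda(t_l-t_k)+2\beta|t_l-t_k|.$$
At $l=k\pm w$ we have $|t_l-t_k|\ge nw/4$, which forces $|\lambda|\le C\eta/(n\sqrt w)$. The oscillation bound now yields
$$\mathsf B(t_k\pm t)-\mathsf B(t_k)\le x+\kappa t\qquad(0\le t\le T), \tag{18}$$
with the deterministic values $x=4\eta$, $\kappa=C\eta/(n\sqrt w)$ and $T=nw/4$.

The two events in (18) are independent. Let $\Phi$ be the standard normal distribution function. By the first-passage formula for Brownian motion with drift, each event has probability
$$\Phi\Big(\frac{\kappa T+x}{\sqrt T}\Big)-e^{-2\kappa x}\,\Phi\Big(\frac{\kappa T-x}{\sqrt T}\Big)\le\frac x{\sqrt T}+2\kappa x\le\frac{C\log n}{\sqrt w}.$$
Consequently
$$\mathbb E\big[|\mathcal N\cap[1,n/2]|\,1_{\mathcal G}\big]\le w+\frac{Cn\log^2n}{w}.$$
Since $w^2\le n$ for large $n$, Markov's inequality proves the lemma. ∎

## References

[1] T. T. Cai and R. Ma, "Matrix reordering for noisy disordered matrices: Optimality and computationally efficient algorithms," *IEEE Trans. Inf. Theory*; arXiv:2201.06438.

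[2] W. Saelens, R. Cannoodt, H. Todorov, and Y. Saeys, "A comparison of single-cell trajectory inference methods," *Nat. Biotechnol.*, 2019.

[3] N. Flammarion, C. Mao, and P. Rigollet, "Optimal rates of statistical seriation," *Bernoulli*, 2019.

[4] C. Berenfeld, A. Carpentier, and N. Verzelen, "Seriation of Toeplitz and latent position matrices: Optimal rates and computational trade-offs," preprint, 2024.

[5] B. Even, C. Giraud, and N. Verzelen, "Computational barriers for permutation-based problems, and cumulants of weakly dependent random variables," arXiv:2507.07946.

[6] Y. Issartel, C. Giraud, and N. Verzelen, "Minimax optimal seriation in polynomial time," arXiv:2405.08747.

[7] J. Cheshire and Y. Issartel, "Active seriation: Efficient ordering recovery with statistical guarantees," arXiv:2603.15336.

[8] V. Bagaria, J. Ding, D. Tse, Y. Wu, and J. Xu, "Hidden Hamiltonian cycle recovery via linear programming," *Oper. Res.*, 2020.

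[9] J. Ding, Y. Wu, J. Xu, and D. Yang, "Consistent recovery threshold of hidden nearest neighbor graphs," arXiv:1911.08004.

[10] O. Collier and A. S. Dalalyan, "Minimax rates in permutation estimation for feature matching," *J. Mach. Learn. Res.*, 2016.

[11] Y. Wei, M. J. Wainwright, and A. Guntuboyina, "The geometry of hypothesis testing over convex cones: Generalized likelihood tests and minimax radii," arXiv:1703.06810.

[12] L. Birgé, "Model selection via testing: An alternative to (penalized) maximum likelihood estimators," *Ann. Inst. H. Poincaré Probab. Statist.*, 2006.

[13] A. Goldenshluger, A. Juditsky, and A. Nemirovski, "Hypothesis testing by convex optimization," *Electron. J. Stat.*, 2015.

[14] Y. I. Ingster and I. A. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[15] J. Janssen and A. Smith, "Reconstruction of line-embeddings of graphons," *Electron. J. Stat.*, 2022.

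[16] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

[17] T. Robertson, F. T. Wright, and R. L. Dykstra, *Order Restricted Statistical Inference*. Wiley, 1988.
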